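\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\no}[1]{|#1|_{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title{Barb\u{a}lat's Lemma and the geometry of the parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93C40, Secondary 46B10, 46B20, 68Q32}
\keywords{Barb\u{a}lat's Lemma, adaptive control, reflexivity, uniform convexity, mixed Sobolev spaces}

\begin{abstract}
In adaptive control one usually shows that the tracking error is square integrable and then appeals to Barb\u{a}lat's Lemma. We determine how far this can be carried when the unknown parameter lies in a real Banach space. We consider the standard scalar error equation without noise, and admit every causal adaptation law whose speed is at most proportional to the error. A law that drives the error to zero, for all parameters and all continuous regressors in the dual unit ball, exists if and only if the space is \emph{reflexive}. A law with a rate, meaning a bound for the time that the error spends above each level, exists if and only if the space is \emph{superreflexive}. The error can then be put into some $L^p$, and in infinite dimensions the infimum of the possible $p$ is the best exponent of uniform convexity of the space. Barb\u{a}lat's own hypothesis, that the integral of the error converges, can be enforced if and only if the space is \emph{finite dimensional}. We also decide when a rate exists for an arbitrary balanced, separating set of regressors in the dual unit ball.
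\end{abstract}

\maketitle

\section{Barb\u{a}lat's Lemma and parameters in a Banach space}\label{S1}

Barb\u{a}lat's Lemma \cite{Ba} of 1959 says that a uniformly continuous function with a convergent improper integral tends to zero. Farkas and Wegner \cite{FW} made the lemma quantitative and extended it to Banach spaces. Unifying variants due to Tao \cite{Tao}, Teel \cite{Teel} and others, they obtained the same conclusion on the spaces
$$
W^{1,p,q}=\{f\in L^p(0,\infty)\mid f'\in L^q(0,\infty)\},\qquad 1\le p<\infty,\ 1<q\le\infty.
$$
Their estimates turn the integrability of an error signal into decay. In applications this integrability has to be produced by a controller, and in their closing example \cite[Example 10]{FW} it comes from a Lyapunov function containing the square of the parameter error. Our aim is to find out what \emph{any} controller of finite gain can achieve in that example when the parameter is, say, an unknown function, and no inner product is available.

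Let $X\ne\{0\}$ be a real Banach space with closed unit ball $B_X$. Let $\Omega\subseteq B_{X^*}$ be balanced, i.e., $[-1,1]\Omega\subseteq\Omega$, and suppose that $\Omega$ separates the points of $X$. Then $\no{v}=\sup_{\xi\in\Omega}\ip{\xi}{v}$ is a norm. In the main case $\Omega=B_{X^*}$ it is the norm of $X$. A \emph{regressor} is a norm continuous function $\omega\colon[0,\infty)\to\Omega$. The unknown parameter $\theta\in X$ and its estimate $x(t)\in X$ determine the \emph{error} $e$ through
\begin{equation}\label{eq:e}
\dot e(t)=-e(t)+\ip{\omega(t)}{x(t)-\theta},\qquad e(0)=0.
\end{equation}
Fix a gain $\gamma>0$. A \emph{law} assigns to every pair $(\theta,\omega)$ a continuous function $x\colon[0,\infty)\to X$ with $x(0)=0$ such that
\begin{itemize}
\item[(L1)] for each $t$, the restriction of $x$ to $[0,t]$ depends only on the restrictions of $\omega$ and $\ip{\omega}{\theta}$ to $[0,t]$,
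\item[(L2)] $\no{x(t)-x(s)}\le\gamma\int_s^t|e|$ holds for $s\le t$.
\end{itemize}
Every well-posed causal feedback of $e$ and $\omega$ satisfies (L1), and (L2) prevents us from simply turning up the gain. The model is the gradient law $\dot x=-\gamma e\omega$ in a Hilbert space. For $X=\R$ and $\gamma=1$ it gives the system in \cite[Example 10]{FW}.

We say that something holds \emph{always} under a law if it holds for every pair $(\theta,\omega)$. As a regressor may pause for arbitrarily long, we measure the speed of convergence by the Lebesgue measure $T(\delta)$ of $\{t\ge0\mid|e(t)|\ge\delta\}$. A law has the \emph{rate} $\varrho\colon(0,\infty)\to(0,\infty)$ if always $T(\delta)=O(\varrho(\delta))$ as $\delta\to0$. The implied constants may depend on $\theta$ and $\omega$.

For $2\le p<\infty$ we call $X$ \emph{$p$-convexifiable} if it has an equivalent norm whose modulus of convexity is at least $c\delta^p$ for some $c>0$. By Enflo \cite{En} and Pisier \cite{Pi}, $X$ is superreflexive if and only if it has an equivalent uniformly convex norm, and if and only if it is $p$-convexifiable for some $p$. We write $p(X)$ for the infimum of these $p$.

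\begin{thm}\label{MAIN}
Let $\Omega=B_{X^*}$, and let the gain $\gamma>0$ be arbitrary.
\begin{itemize}
\item[(a)] There is a law under which always $\lim_{t\to\infty}e(t)=0$ if and only if $X$ is reflexive.
\item[(b)] There is a law with a rate if and only if $X$ is superreflexive.
\item[(c)] If $X$ is $p$-convexifiable, there is a law under which always $e\in W^{1,p,\infty}$. If $X$ is superreflexive and infinite dimensional and $1\le p<p(X)$, there is no law under which always $e\in L^p$.
\item[(d)] There is a law under which $\lim_{t\to\infty}\int_0^te$ always exists if and only if $X$ is finite dimensional. In that case one can achieve $e\in W^{1,1,\infty}$.
\end{itemize}
\end{thm}

Thus Barb\u{a}lat's hypothesis, the mixed Sobolev hypothesis and their common conclusion single out three different classes of spaces. A Lyapunov function $V\ge0$ with $\dot V\le-\alpha(|e|)$, for a fixed increasing $\alpha$ that is positive on $(0,\infty)$, yields the rate $1/\alpha$. Hence in a reflexive space that is not superreflexive, such as the $\ell^2$-sum of the spaces $\ell^1_n$, convergent laws exist but none of them has such a Lyapunov function. Moreover, any rate at all can be replaced by a polynomial one.

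Adaptation laws in Hilbert spaces and in non-Euclidean geometries were designed, e.g., by Boffi, Tu, Slotine \cite{BTS}, Boffi, Slotine \cite{BS} and Boveiri, Mohajerin Esfahani \cite{BM}. The closest converse results belong to online learning. Sridharan, Tewari \cite{ST} and Srebro, Sridharan, Tewari \cite{SST} showed that uniform convexity governs the worst-case regret, and Rakhlin, Sridharan, Tewari \cite{RST} related the underlying martingale quantities to a game in which only inequalities about the parameter are revealed. The lower bounds obtained there do not apply to \eqref{eq:e}. Here all data fit one parameter, the values $\ip{\omega}{\theta}$ are known exactly, and no uniformity in $(\theta,\omega)$ is assumed. For exact data, Attias et al.\ \cite{AHKKV} expressed the worst-case cumulative loss as a tree dimension, and Doron-Arad, Mehalel, Mossel \cite{DMM} bounded it by an entropy integral, which diverges for $\Omega=B_{X^*}$ and $\dim X=\infty$. A different game, characterizing the Radon--Nikod\'ym property and superreflexivity, is due to Deville and Matheron \cite{DM}.

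We construct the laws in Section \ref{S2}. Parts (a) and (d) are proved in Section \ref{S3}, and parts (b) and (c) in Section \ref{S4}. Along the way we treat smaller sets $\Omega$, see Theorems \ref{SOFT} and \ref{HARD}. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Direct construction of adaptation laws}\label{S2}

All our laws select a parameter that fits the data seen so far, and let $x$ pursue it at a speed controlled by the error. Chasing consistent models is a known principle, see Ho, Le, Doyle, Yue \cite{HLDY}. The construction uses exact data, and we make no claim about its efficiency.

A \emph{selection} is a choice of points $S_k(A)\in A$, for all $k\ge0$ and all nonempty closed affine subspaces $A\subseteq X$, with $S_0(X)=0$. A \emph{chain through $\theta$} is a finite or infinite sequence $X=A_0\supsetneq A_1\supsetneq\cdots$ of closed affine subspaces containing $\theta$. Its \emph{targets} are the points $z_k=S_k(A_k)$.

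\begin{lem}\label{PURSUIT}
Let a selection be given such that the targets of each chain are bounded in $\no{\cdot}$. Then there is a law under which $e$ and $\dot e$ are always bounded, and such that every pair $(\theta,\omega)$ has a chain through $\theta$ with the following properties.
\begin{itemize}
\item[(i)] If $(z_k)$ is finite or Cauchy in $\no{\cdot}$, then $e(t)\to0$.
\item[(ii)] Let $\Phi\colon[0,\infty)\to[0,\infty)$ be convex with $\Phi(0)=0$. If there is a bounded sequence $(m_k)$ with $\Phi(\no{z_k-z_j})\le m_k-m_j$ for $j<k$, then $\int_0^\infty\Phi\bigl(|e|/(5+2\gamma)\bigr)<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\varphi(t)=\int_0^t\exp(s-t)\,\omega(s)\,\dd s$. Then $|\ip{\varphi(t)}{v}|\le\no v$ for all $v$, and $\ip{\varphi(t)}{\theta}$ is known at time $t$. Start with $t_0=0$ and $A_0=X$. Given $t_k$ and $A_k$, let $t_{k+1}$ be the first $t>t_k$ with $|\ip{\varphi(t)}{z_k-\theta}|=\exp(-t)$, and put
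$$
A_{k+1}=\{v\in A_k\mid\ip{\varphi(t_{k+1})}{v-\theta}=0\}.
$$
If there is no such $t$, put $t_{k+1}=\infty$ and stop. Since $z_k\notin A_{k+1}$, we obtain a chain through $\theta$. The function $\ip{\varphi}{z_k-\theta}$ vanishes at $t_k$, and its derivative is bounded by $2\no{z_k-\theta}\le C$. Hence $\exp(-t_{k+1})\le C(t_{k+1}-t_k)$, so the $t_k$ do not accumulate. With $z(t)=z_k$ on $[t_k,t_{k+1})$ we have $|\ip{\varphi(t)}{z(t)-\theta}|\le\exp(-t)$ for all $t$.

We couple \eqref{eq:e} with
\begin{equation}\label{eq:x}
\dot x=a\,(z-x),\qquad a=\frac{\gamma|e|}{|e|+D},\qquad D=\no{z-x},\qquad x(0)=0,
\end{equation}
where $0/0=0$. The map $(e,v)\mapsto|e|v/(|e|+\no v)$ is Lipschitz. Indeed, if two denominators satisfy $S\ge S'>0$, then $|e|/S$ and $|e'|/S'$ differ by at most $(|e-e'|+S-S')/S$. On $[t_k,t_{k+1})$ we thus solve a Lipschitz equation in $\R\times\operatorname{span}\{z_0,\dots,z_k\}$. Its unique solution satisfies (L1) and (L2).

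By variation of constants, $x(t)=\int z\,\dd\mu_t$. Here $\mu_t$ is the probability measure on $[0,t]$ with an atom of mass $\exp(-\int_0^ta)$ at $0$ and density $a(s)\exp(-\int_s^ta)$ elsewhere. Therefore $\no x$, $D$, $e$ and $\dot e$ are bounded.

Differentiation verifies the swapping identity of adaptive control (cf.\ \cite{IS}),
$$
e(t)=\ip{\varphi(t)}{x(t)-\theta}-\int_0^t\exp(s-t)\ip{\varphi(s)}{\dot x(s)}\,\dd s.
$$
It gives $|e|\le D+\exp(-t)+\beta$, where $\beta(t)=\int_0^t\exp(s-t)\no{\dot x(s)}\,\dd s$. If $|e|\ge2D$, the term $D$ can be absorbed on the left. If $|e|<2D$, then $\no{\dot x}\ge\gamma|e|/3$ by \eqref{eq:x}. In both cases
\begin{equation}\label{eq:key}
|e(t)|\le(5+2\gamma)\max\bigl\{\exp(-t),\ \beta(t)/\gamma,\ \no{\dot x(t)}/\gamma\bigr\}.
\end{equation}

(i) If $\int_0^\infty a<\infty$, then $|e|=a(|e|+D)/\gamma$ is integrable, and Barb\u{a}lat's Lemma applies. Otherwise $\mu_t([0,s])\to0$ for each $s$, so that $D(t)\le\int\no{z(t)-z(s)}\,\dd\mu_t(s)\to0$. Then $\no{\dot x}$ and $\beta$ tend to zero, and so does $e$ by \eqref{eq:key}.

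(ii) Put $m(t)=m_k$ on $[t_k,t_{k+1})$ and $\bar m(t)=\int m\,\dd\mu_t$. Jensen's inequality yields $\Phi(D)\le m-\bar m$. Since $0\le a\le\gamma$, we have almost everywhere
$$
\gamma\,\Phi(\no{\dot x}/\gamma)\le a\,\Phi(D)\le a\,(m-\bar m)=\dot{\bar m}.
$$
As $\bar m$ is bounded, $\Phi(\no{\dot x}/\gamma)$ is integrable. By Jensen's inequality and Fubini's theorem, so is $\Phi(\beta/\gamma)$. Finally, $\Phi(\exp(-t))\le\Phi(1)\exp(-t)$, and \eqref{eq:key} gives the assertion.
\end{proof}

The next lemma supplies the hypothesis of (ii).

\begin{lem}\label{UC}
Let $N$ be an equivalent norm on $X$, and let $\Delta\colon[0,\infty)\to[0,\infty)$ be convex with $\Delta(0)=0$. Suppose that
\begin{equation}\label{eq:uc}
N\bigl(\tfrac{u+v}2\bigr)\le1-\Delta(\no{u-v})\qquad\text{whenever }N(u),N(v)\le1.
\end{equation}
Then there is a law under which always $e$ and $\dot e$ are bounded and $\int_0^\infty\Delta(c|e|)<\infty$, where $c>0$ depends only on $\gamma$ and $N(\theta)$.
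\end{lem}

\begin{proof}
Select $S_k(A)$ with $N(S_k(A))\le\inf_AN+2^{-k}$. For a chain through $\theta$ the numbers $n_k=\inf_{A_k}N$ increase and are at most $N(\theta)$, so the targets are bounded. Let $j<k$, $d=\no{z_k-z_j}$, $r=n_k+2^{-j}$ and $L=N(\theta)+1\ge r$. We have $N(z_j),N(z_k)\le r$, and the midpoint of $z_j$ and $z_k$ lies in $A_j$. So \eqref{eq:uc} gives $n_j\le r-r\Delta(d/r)$. By the convexity of $\Delta$,
$$
\Delta(d/L)\le r\Delta(d/r)\le n_k-n_j+2^{-j}\le m_k-m_j,\qquad\text{where }m_k=n_k-2^{1-k}.
$$
Now apply Lemma \ref{PURSUIT}(ii) with $\Phi=\Delta(\,\cdot\,/L)$.
\end{proof}

\section{Convergence without a rate}\label{S3}

Our first aim in this section is the following result. It contains Theorem \ref{MAIN}(a), since $B_{X^*}$ is weakly compact exactly when $X$ is reflexive.

\begin{thm}\label{SOFT}
Suppose in addition that $\Omega$ is convex and weak$^*$ closed. There is a law under which always $e(t)\to0$ if and only if $\Omega$ is weakly compact.
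\end{thm}

We first pass to discrete time. A \emph{history} is a finite, possibly empty, sequence $h=((\xi_1,y_1),\dots,(\xi_n,y_n))$ in $\Omega\times\R$ for which
$$
A(h)=\{v\in X\mid\ip{\xi_k}{v}=y_k\text{ for }k=1,\dots,n\}
$$
is not empty. Every history counts as an extension of itself. A \emph{run} consists of a parameter $\theta$ and an infinite sequence $(\xi_n)$ in $\Omega$. With $y_n=\ip{\xi_n}{\theta}$ it produces histories $h_0,h_1,\dots$ of length $0,1,\dots$. An \emph{estimator} is an arbitrary map $P$ from the histories to $X$. Its \emph{errors} along a history or a run are the numbers
$$
\epsilon_n=\ip{\xi_n}{P(h_{n-1})}-y_n.
$$
Estimators are subject to no bound on their gain. Since all our obstructions are proved for estimators, they also apply to every deterministic estimation scheme in discrete time.

\begin{lem}\label{PULSE}
Let a law be given, and put $\tau=1/(4\gamma)$ and $I_n=[(n-1)\tau,n\tau]$. There are an estimator $P$ and $c>0$ such that for every run $(\theta,(\xi_n))$ there is a regressor $\omega$ for which the error $e$ of the pair $(\theta,\omega)$ has the following properties.
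\begin{itemize}
\item[(i)] For each $n$, the set $\{t\in I_n\mid|e(t)|\ge c|\epsilon_n|\}$ has measure at least $c$.
\item[(ii)] If $\lim_{t\to\infty}\int_0^te$ exists, then $e\in L^1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $b(t)=\sin^2(\pi t/\tau)$ and $P(h_0)=0$. Given $P(h_{n-1})$ and $(\xi_n,y_n)$, put $\omega=b\,\xi_n$ on $I_n$ if $\epsilon_n\ge0$, and $\omega=-b\,\xi_n$ otherwise. Then put $P(h_n)=x(n\tau)$. By (L1) this point depends only on $h_n$, and not on $\theta\in A(h_n)$ or on the continuation of $\omega$. By (L2), the function $w=\dot e+e$ satisfies on $I_n$
\begin{equation}\label{eq:w}
w=b\,(|\epsilon_n|+\rho),\qquad|\rho(t)|\le\gamma\int_{(n-1)\tau}^t|e|.
\end{equation}

(i) Let $J=\int_{I_n}|e|$. We have $\int_{I_n}bw=\int_{I_n}(b-\dot b)e$ and $\int_{I_n}b^2=3\tau/8$. So \eqref{eq:w} gives $|\epsilon_n|\le C_1J$, and then $|w|\le(C_1+\gamma)J$ on $I_n$. It follows that
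$$
\sup_{I_n}|e|\le J/\tau+\int_{I_n}|w-e|\le C_2J,
$$
where $C_1$ and $C_2$ depend only on $\gamma$. If $J=0$, then $\epsilon_n=0$, and any $c\le\tau$ will do. Otherwise the subset of $I_n$ where $|e|\ge J/(2\tau)$ carries at least half of $J$. Its measure is therefore at least $1/(2C_2)$, and $|e|\ge|\epsilon_n|/(2\tau C_1)$ holds on it.

(ii) By \eqref{eq:w}, the negative part of $w$ satisfies $\int_0^tw_-\le\gamma\tau\int_0^t|e|=\frac14\int_0^t|e|$. Hence
$$
\int_0^t|e|\le\int_0^t|w|=\int_0^tw+2\int_0^tw_-\le e(t)+\int_0^te+\frac12\int_0^t|e|.
$$
If the integral of $e$ converges, then $\liminf_{t\to\infty}e(t)\le0$, and we obtain $e\in L^1$.
\end{proof}

The second lemma makes up for the lack of uniformity in our assumptions. It combines Baire's argument with the locking sequences of Blum and Blum \cite{BB}.

\begin{lem}\label{BAIRE}
Let $\mathcal H_1,\mathcal H_2,\dots$ be sets of histories, and suppose that no run produces a history in each of them. Then there are $k$, a history $h$, a point $\theta_0\in A(h)$ and $r>0$ such that no extension $h'$ of $h$ with $\operatorname{dist}(\theta_0,A(h'))<r$ belongs to $\mathcal H_k$.
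\end{lem}

\begin{proof}
Otherwise we find histories $h^k\in\mathcal H_k$, each extending the previous one, and points $\theta_k\in A(h^k)$ with $\|\theta_{k+1}-\theta_k\|<2^{-k}$. The sets $A(h^k)$ are closed and decrease, so they all contain $\theta=\lim\theta_k$. Thus a single run with parameter $\theta$ produces every $h^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{SOFT}]
Let $X_\Omega$ be the completion of $(X,\no\cdot)$ and $\iota\colon X\to X_\Omega$ the inclusion. By the bipolar theorem, $\iota^*$ identifies the unit ball of $X_\Omega^*$ with $\Omega$. By Gantmacher's theorem, $\Omega$ is weakly compact if and only if $\iota$ is, and if and only if $\iota^{**}X^{**}\subseteq X_\Omega$.

Suppose that $\iota$ is weakly compact. By \cite{DFJP} we can write $\iota=VU$ with bounded operators $U\colon X\to G$ and $V\colon G\to X_\Omega$, where $G$ is reflexive. By \cite{Tr}, $G$ has an equivalent locally uniformly convex norm $N$. This means that $N(w_k)\to N(w)$ and $N(\frac{w+w_k}2)\to N(w)$ imply $w_k\to w$. Select $S_k(A)$ with $N(US_k(A))\le\inf_{UA}N+2^{-k}$.

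For an infinite chain through $\theta$, the numbers $n_k=\inf_{UA_k}N$ increase to a finite limit $n$, and $N(Uz_k)\to n$. A weak cluster point $w$ of $(Uz_k)$ lies in the closure of every $UA_k$. Hence $N(w)=n$ and $N(\frac{w+Uz_k}2)\ge n_k$, which gives $Uz_k\to w$. Thus $(z_k)$ is Cauchy in $\no\cdot$, and Lemma \ref{PURSUIT}(i) provides the law.

Conversely, let a law be given under which always $e(t)\to0$. The estimator $P$ of Lemma \ref{PULSE} then satisfies $\epsilon_n\to0$ in every run. Apply Lemma \ref{BAIRE}, taking for $\mathcal H_k$ the histories with at least $k$ errors of modulus at least $1$. Among the extensions $h'$ of $h$ with $\operatorname{dist}(\theta_0,A(h'))<r$, one has the largest number of such errors. Replace $h$ by this extension, and the open ball of radius $r$ around $\theta_0$ by an open ball contained in it and centred in the new $A(h)$. We keep the names $\theta_0$ and $r$.

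If now $h'$ extends $h$ and $v\in A(h')$ satisfies $\|v-\theta_0\|<r$, then $\no{P(h')-v}\le1$. Indeed, otherwise we could append a pair $(\xi,\ip\xi v)$ producing one more such error. Therefore
\begin{equation}\label{eq:trap}
\no{P(h')-\theta_0}\le1+r\quad\text{if $h'$ extends $h$ and }\operatorname{dist}(\theta_0,A(h'))<r.
\end{equation}

Assume that there is $\Xi\in X^{**}$ with $\iota^{**}\Xi\notin X_\Omega$. After subtracting an element of $X$ and rescaling, we may suppose that $\Xi$ vanishes on the finitely many functionals in $h$, and that $\|\Xi\|<r$. As $X$ is infinite dimensional, there is $u\in A(h)-\theta_0$ with $\no u=r+2$. Put
$$
\theta=\theta_0+u,\qquad Z=\{\xi\in\Omega\mid\Xi(\xi)=\ip\xi u\}.
$$
The set $Z$ is the unit ball of the kernel of $\Lambda=\iota^{**}\Xi-\iota u\in X_\Omega^{**}\setminus X_\Omega$. The projection of $X_\Omega\oplus\R\Lambda$ onto $X_\Omega$ is bounded, so there is $\kappa>0$ with
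\begin{equation}\label{eq:norming}
\sup_{\xi\in Z}\ip\xi v=\operatorname{dist}(\iota v,\R\Lambda)\ge\kappa\no v\qquad\text{for all }v\in X.
\end{equation}

Let $h'$ arise from $h$ by appending finitely many pairs $(\xi,\ip\xi\theta)$ with $\xi\in Z$. By Helly's lemma there is $v\in X$ with $\|v\|<r$ that agrees with $\Xi$ on all functionals in $h'$. Then $\theta_0+v\in A(h')$, and \eqref{eq:trap} yields $\no{P(h')-\theta}\ge1$. By \eqref{eq:norming} we can append another such pair with an error of at least $\kappa/2$. Repeating this, we obtain a run with parameter $\theta$ whose errors do not tend to zero. This contradiction shows that $\Omega$ is weakly compact.
\end{proof}

Our second aim is Theorem \ref{MAIN}(d). For this, and for later use, we record a uniform boundedness principle.

\begin{lem}\label{UNIF}
Let $P$ be an estimator, let $1\le p<\infty$ and $\varrho\colon(0,\infty)\to(0,\infty)$.
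\begin{itemize}
\item[(i)] Suppose that $\sum|\epsilon_n|^p<\infty$ in every run. Then there are a closed subspace $Y$ of finite codimension, an estimator $Q$ and $C>0$ such that the errors of $Q$ satisfy $\sum|\epsilon_n|^p\le C$ in every run with $\theta\in B_Y$.
\item[(ii)] Suppose that $\#\{n\mid|\epsilon_n|\ge\delta\}=O(\varrho(\delta))$ as $\delta\to0$ in every run. Then there are a closed subspace $Y$ of finite codimension, an estimator $Q$ and $C,c,\delta_0>0$ such that, for $\delta\le\delta_0$, $Q$ makes at most $C\varrho(c\delta)$ errors of modulus at least $\delta$ in every run with $\theta\in B_Y$.
\end{itemize}
\end{lem}

\begin{proof}
In (i), let $\mathcal H_k$ consist of the histories with $\sum|\epsilon_n|^p>k$. In (ii), let it consist of those with $\#\{n\mid|\epsilon_n|\ge\delta\}>k\varrho(\delta)$ for some $\delta\le1/k$. Take $k,h,\theta_0,r$ from Lemma \ref{BAIRE} and put $Y=A(h)-\theta_0$.

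For a history $h'=((\xi_j,y_j))_j$ with $A(h')\cap B_Y\ne\emptyset$, let $h''$ be $h$ followed by the pairs $(\xi_j,\ip{\xi_j}{\theta_0}+ry_j/2)$, and put $Q(h')=\frac2r(P(h'')-\theta_0)$. Put $Q=0$ on all other histories. The errors of $Q$ along $h'$ are $2/r$ times the last errors of $P$ along $h''$. Since $h''\notin\mathcal H_k$, both assertions follow.
\end{proof}

\begin{lem}\label{SMALLP}
Let $\Omega=B_{X^*}$ and $1\le p<2$. If some estimator satisfies $\sum|\epsilon_n|^p<\infty$ in every run, then $X$ is finite dimensional.
\end{lem}

\begin{proof}
Take $Y$, $Q$ and $C$ from Lemma \ref{UNIF}(i), and assume $\dim Y=\infty$. For each $n$, Dvoretzky's theorem \cite[Chapter 19]{DJT} gives $u_1,\dots,u_n\in Y$ with $\frac12\|a\|_2\le\|\sum a_ku_k\|\le\|a\|_2$ for all $a\in\R^n$. Choose $\xi_k\in B_{X^*}$ with $\ip{\xi_k}{u_k}=\frac12$ and $\ip{\xi_k}{u_j}=0$ for $j\ne k$. For signs $\sigma_k$, the parameter $\theta=n^{-1/2}\sum\sigma_ku_k\in B_Y$ produces $y_k=\sigma_k/(2\sqrt n)$. As $Q(h_{k-1})$ depends only on $\sigma_1,\dots,\sigma_{k-1}$, we can choose the signs successively such that $|\epsilon_k|\ge1/(2\sqrt n)$. Then $2^{-p}n^{1-p/2}\le C$, which fails for large $n$.
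\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}(d)]
If the integral of $e$ always converges, both parts of Lemma \ref{PULSE} together give $\sum|\epsilon_n|<\infty$ in every run, and Lemma \ref{SMALLP} applies. If $\dim X<\infty$, every chain is finite. Lemma \ref{PURSUIT}(ii), with any selection, $\Phi(d)=d$ and $m_k=\sum_{j<k}\|z_{j+1}-z_j\|$, then yields $e\in W^{1,1,\infty}$.
\end{proof}

\section{Rates of adaptation}\label{S4}

We return to an arbitrary balanced, separating set $\Omega\subseteq B_{X^*}$, which need not be convex or closed. Let $\sigma_1,\sigma_2,\dots$ be independent random signs. A sequence is \emph{predictable} if its $k$-th term is a function of $\sigma_1,\dots,\sigma_{k-1}$. As in \cite{RST} we consider
$$
R_n=\sup\Bigl\{\E\Bigl\|\sum_{k=1}^n\sigma_k\xi_k\Bigr\|\;\Big|\;(\xi_k)\text{ is predictable with values in }\Omega\Bigr\}.
$$

\begin{thm}\label{HARD}
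There is a law with a rate if and only if $R_n=o(n)$. Moreover, let $2\le p<\infty$.
\begin{itemize}
\item[(i)] If some law has the rate $\delta^{-p}$, then $R_n=O(n^{1-1/p}\log^{3/2}n)$.
\item[(ii)] If $R_n=O(n^{1-1/p})$ and $p<q<\infty$, there is a law under which always $e\in W^{1,q,\infty}$.
\end{itemize}
\end{thm}

The proof rests on three lemmas. The first describes a parameter by the few errors that an estimator makes on it, an idea of Ben-David, P\'al, Shalev-Shwartz \cite{BPS}, see also \cite{RST}. The difficulty here is that the estimator needs exact real data, and may behave arbitrarily if they are rounded. We overcome this by moving the parameter until its exact data lie on a grid.

\begin{lem}\label{COVER}
Let $Y\subseteq X$ be a closed subspace, $0<\delta\le\frac12$, and let $M\ge1$ be an integer. Suppose that an estimator $Q$ makes at most $M$ errors of modulus at least $\delta$ in every run with $\theta\in B_Y$. Let $(\xi_k)_{k\le n}$ be predictable with values in $\Omega$. Then there is a set $\mathcal F$ of at most $(4n(M+1)/\delta^2)^M$ predictable real sequences such that, for each $v\in\frac12B_Y$ and each value of the signs, some $f\in\mathcal F$ satisfies $|\ip{\xi_k}{v}-f_k|\le3\delta$ for all $k\le n$.
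\end{lem}

\begin{proof}
Put $\eta=\delta^2/(M+1)$. A \emph{code} is a set $K\subseteq\{1,\dots,n\}$ with at most $M$ elements, together with numbers $y_k\in\eta\mathbb Z\cap[-1,1]$ for $k\in K$. There are at most $(1+n(2/\eta+1))^M\le(4n/\eta)^M$ codes. For a code and $k\le n$, let $g_k$ be the sequence of the pairs $(\xi_j,y_j)$ with $j\in K$ and $j<k$. Let $Y_k\subseteq Y$ be the common kernel in $Y$ of these $\xi_j$, and put $V_k=A(g_k)\cap B_Y$. We define $f_k=0$ if $V_k=\emptyset$, and otherwise
$$
f_k=\begin{cases}
y_k,&k\in K,\\
\sup_{u\in V_k}\ip{\xi_k}{u},&k\notin K\text{ and }\|\xi_k|_{Y_k}\|\le\delta,\\
\ip{\xi_k}{Q(g_k)},&k\notin K\text{ and }\|\xi_k|_{Y_k}\|>\delta.
\end{cases}
$$
This sequence is predictable. Let $\mathcal F$ be the set of all sequences so obtained.

Fix $v\in\frac12B_Y$ and the signs. We build a code step by step, together with points $v_0=v,v_1,\dots,v_n$ such that $v_{k-1}\in V_k$. Suppose first that
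$$
\|\xi_k|_{Y_k}\|\le\delta\qquad\text{or}\qquad|\ip{\xi_k}{Q(g_k)-v_{k-1}}|\le2\delta.
$$
Then we leave $k$ out of $K$ and put $v_k=v_{k-1}$. Since $V_k-V_k\subseteq2B_{Y_k}$, we have $|f_k-\ip{\xi_k}{v_k}|\le2\delta$.

Otherwise we put $k$ into $K$, and choose a grid point $y_k$ within $\eta$ of $\ip{\xi_k}{v_{k-1}}$. As $\|\xi_k|_{Y_k}\|>\delta$, there is $u\in Y_k$ with $\|u\|\le\eta/\delta$ such that $v_k=v_{k-1}+u$ satisfies $\ip{\xi_k}{v_k}=y_k$. This change preserves all earlier data, so $v_k\in A(g_{k+1})$. The last error of $Q$ along $g_{k+1}$ has modulus at least $2\delta-\eta\ge\delta$.

After $j\le M+1$ steps of the second kind we have $\|v_k-v\|\le j\eta/\delta\le\delta$. So $v_k\in B_Y$, and $v_k$ fits a history with $j$ errors of modulus at least $\delta$. This excludes $j=M+1$. We have thus built a code, and its sequence satisfies $|f_k-\ip{\xi_k}{v}|\le2\delta+\delta$ for all $k$.
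\end{proof}

Next we apply Dudley's chaining in the sequential form of \cite{RST}.

\begin{lem}\label{CHAIN}
Let $Y$ have finite codimension, and suppose that the hypothesis of Lemma \ref{COVER} holds for each $\delta=2^{-j}$, $j\ge1$, with $M=M_j$. Put $H_0=0$ and $H_j=M_j\log(4^{j+1}n(M_j+1))$. Then, with $C$ independent of $n,J\ge1$,
$$
R_n\le C\Bigl(\sqrt n+2^{-J}n+\sum_{j=1}^J2^{-j}\sqrt{n(H_j+H_{j-1})}\Bigr).
$$
\end{lem}

\begin{proof}
If $(d_k)$ is predictable and $|d_k|\le\beta$, successive conditioning gives $\E\exp(\lambda\sum\sigma_kd_k)\le\exp(n\lambda^2\beta^2/2)$. Summing over a finite set $\mathcal D$ of such sequences, using Jensen's inequality and optimizing in $\lambda$, we get
$$
\E\max_{d\in\mathcal D}\sum_{k=1}^n\sigma_kd_k\le\beta\sqrt{2n\log\#\mathcal D}.
$$
Fix $(\xi_k)$. Let $\mathcal F_j$ be the set from Lemma \ref{COVER} for $\delta=2^{-j}$, and let $\mathcal F_0=\{0\}$. Let $\mathcal D_j$ consist of the sequences $f-f'$, with $f\in\mathcal F_j$ and $f'\in\mathcal F_{j-1}$, truncated at $\pm9\cdot2^{-j}$. For each $v\in\frac12B_Y$ and each value of the signs, the differences of consecutive approximations are not affected by the truncation. Thus $\ip{\xi_k}{v}$ is within $3\cdot2^{-J}$ of $d^1_k+\dots+d^J_k$ for all $k$, with suitable $d^j\in\mathcal D_j$. Hence
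$$
\frac12\,\E\Bigl\|\sum_{k=1}^n\sigma_k\xi_k|_Y\Bigr\|\le3\cdot2^{-J}n+9\sum_{j=1}^J2^{-j}\sqrt{2n(H_j+H_{j-1})}.
$$
If $u_1,\dots,u_l$ span a complement of $Y$, then $\|\xi\|\le C(\|\xi|_Y\|+\sum_i|\ip\xi{u_i}|)$ for all $\xi\in X^*$. It remains to note that $\E|\sum_k\sigma_k\ip{\xi_k}{u_i}|\le\sqrt n\,\|u_i\|$.
\end{proof}

The third lemma is a version of the renormings of Enflo \cite{En} and Pisier \cite{Pi}, cf.\ also \cite[Section 5]{SST}. We include a proof, since we need it for general $\Omega$ and $R_n$.

\begin{lem}\label{RENORM}
There is an equivalent norm $N\ge3\|\cdot\|$ on $X$ that satisfies \eqref{eq:uc} with
$$
\Delta(\delta)=\frac14\sum_{j=1}^\infty\frac1{j(j+1)}\Bigl(\frac{\delta}{2R_{2^j}}-\frac1{2^j}\Bigr)_+.
$$
If $R_n=o(n)$, then $\Delta(\delta)>0$ for $\delta>0$. If $R_n=O(n^{1-1/p})$ and $q>p$, then \eqref{eq:uc} also holds with $c\delta^q$ in place of $\Delta(\delta)$.
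\end{lem}

\begin{proof}
For $\xi\in X^*$ let $V_m(\xi)$ be the supremum of $\E\|\xi+\sum_{k\le m}\sigma_k\xi_k\|$ over all predictable sequences in $\Omega$. This function is even, and $\|\xi\|\le V_m(\xi)\le\|\xi\|+R_n$ for $m\le n$. Using $\zeta\in\Omega$ as a first step, we see that $V_m(\xi+\zeta)+V_m(\xi-\zeta)\le2V_{m+1}(\xi)$. The average $W=\frac1n\sum_{m=0}^{n-1}V_m$ therefore satisfies
$$
W(\xi+\zeta)+W(\xi-\zeta)\le2W(\xi)+2R_n/n.
$$
The formula $\psi_n(v)=1+R_n^{-1}\sup_{\xi\in X^*}(\ip\xi v-W(\xi))$ defines an even convex function $\psi_n\colon B_X\to[0,1]$. Test $\psi_n(u)$ with $\xi+\zeta$ and $\psi_n(v)$ with $\xi-\zeta$, and take the supremum over $\xi$ and $\zeta$. This gives
$$
\frac{\psi_n(u)+\psi_n(v)}2-\psi_n\Bigl(\frac{u+v}2\Bigr)\ge\Bigl(\frac{\no{u-v}}{2R_n}-\frac1n\Bigr)_+.
$$

Put $\Psi=6\|\cdot\|+\sum_{j\ge1}\psi_{2^j}/(j(j+1))$. A convex function $B_X\to[0,1]$ is $2$-Lipschitz on $\frac12B_X$, so $\Psi$ is $8$-Lipschitz there. The set $U=\{v\in B_X\mid\Psi(v)\le2\}$ lies between $\frac16B_X$ and $\frac13B_X$, and it is the closed unit ball of a norm $N$. Let $u,v\in U$ have midpoint $w$, and let $g=4\Delta(\no{u-v})$. Then $g\le1$ and $\Psi(w)\le2-g$. Consequently $\Psi((1+g/3)w)\le2-g+8g/9\le2$, and $N(w)\le(1+g/3)^{-1}\le1-g/4$. This is \eqref{eq:uc}.

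If $4R_{2^j}\le2^j\delta$, then $\Delta(\delta)\ge2^{-j}/(4j(j+1))$. When $R_n=o(n)$, such a $j$ exists for every $\delta>0$. When $R_n=O(n^{1-1/p})$ and $\delta\le1$, one exists with $2^j\le C\delta^{-p}$, whence $\Delta(\delta)\ge c\delta^q$. Only values $\delta\le1$ occur in \eqref{eq:uc}, since $U\subseteq\frac13B_X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{HARD}]
Suppose that $R_n=o(n)$. Lemmas \ref{RENORM} and \ref{UC} give a law under which always $T(\delta)\le C/\Delta(c\delta)$, with constants depending on the pair. This law has the rate $1/\Delta(\delta^2)$. The same two lemmas prove (ii).

Now let a law with a rate be given. The estimator of Lemma \ref{PULSE} makes at most $T(c\delta)/c$ errors of modulus at least $\delta$. So Lemma \ref{UNIF}(ii) supplies the hypothesis of Lemma \ref{CHAIN}. For fixed $j$ we have $H_j=O(\log n)$. Hence $\limsup R_n/n\le C2^{-J}$ for every $J$, that is, $R_n=o(n)$.

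If the rate is $\delta^{-p}$, we can take $M_j\le C2^{jp}$. For large $n$ choose $J$ with $2^J\le n^{1/p}<2^{J+1}$. Then $H_j\le C2^{jp}\log n$ for $j\le J$, and since $p\ge2$ we obtain
$$
R_n\le C\bigl(n^{1-1/p}+J\,2^{J(p/2-1)}\sqrt{n\log n}\,\bigr)\le Cn^{1-1/p}\log^{3/2}n,
$$
which is (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}(b) and (c)]
If $X$ is $p$-convexifiable, Lemma \ref{UC} with $\Delta(\delta)=c\delta^p$ gives a law under which always $e\in W^{1,p,\infty}$. It has the rate $\delta^{-p}$ by Chebyshev's inequality. Conversely, if some law has a rate, then $R_n=o(n)$ by Theorem \ref{HARD}, and the norm in Lemma \ref{RENORM} is uniformly convex.

Finally, let $\dim X=\infty$ and suppose that always $e\in L^p$ under some law. Lemmas \ref{PULSE}(i) and \ref{SMALLP} show that $p\ge2$. By Theorem \ref{HARD}(i) we have $R_n=O(n^{1-1/s})$ for every $s>p$. Lemma \ref{RENORM} then shows that $X$ is $q$-convexifiable for every $q>p$. Hence $p\ge p(X)$.
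\end{proof}

\section{The critical exponent}\label{S5}

For $1<r<\infty$ the spaces $\ell^r$ and $L^r(0,1)$ are $p$-convexifiable exactly for $p\ge\max\{2,r\}$. By Theorem \ref{MAIN}, these are precisely the $p$ for which $e\in L^p$ can be guaranteed when $\Omega=B_{X^*}$. In general the infimum $p(X)$ need not be attained, and Theorem \ref{MAIN}(c) leaves this single exponent open. We do not decide it for all spaces, but we can do so for two large classes.

\begin{thm}\label{END}
Let $\Omega=B_{X^*}$ and $2\le p<\infty$. Suppose that $X=\ell^p(E)$ for some Banach space $E$, or that $X$ is a UMD space and $p>2$. Then there is a law under which always $e\in L^p$ if and only if $X$ is $p$-convexifiable.
\end{thm}

\begin{proof}
Only the necessity is left. By Pisier \cite{Pi}, a space is $p$-convexifiable if and only if
\begin{equation}\label{eq:mc}
\sum_{k=1}^n\E\|v_k\|^p\le C\,\E\Bigl\|\sum_{k=1}^n\sigma_kv_k\Bigr\|^p
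\end{equation}
holds, with one constant $C$, for all finite predictable sequences $(v_k)$ in it. Lemmas \ref{PULSE}(i) and \ref{UNIF}(i) give a closed subspace $Y$ of finite codimension and an estimator $Q$ with $\sum|\epsilon_k|^p\le C$ in every run with $\theta\in B_Y$.

Let first $X=\ell^p(E)$. It suffices to prove \eqref{eq:mc} in $E$, since we can then sum over the coordinates. We regard the martingale as a single vector, as in Lancien \cite{La}. Let $E_0\subseteq E$ be the span of the finitely many values of the $v_k$, and let $G=L^p(\{\pm1\}^n;E_0)$ with respect to the uniform probability. The space $G$ embeds isometrically into $Y$. Indeed, for $\|\lambda\|_p=1$ the map $g\mapsto(\lambda_1g,\dots,\lambda_Lg)$ into disjoint blocks of $\ell^p(E)$ is isometric. Its range lies in $Y$ if $\lambda$ solves $\dim G\cdot\operatorname{codim}Y$ homogeneous linear equations, which is possible for large $L$.

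Normalize $f(s)=\sum s_kv_k(s)$ to lie in $B_G$. Choose $\zeta_k\in L^{p'}(\{\pm1\}^n;E_0^*)$ of norm at most one, depending only on the first $k-1$ variables, with $\E\ip{\zeta_k}{v_k}=\|v_k\|_G$. For a vector $\sigma$ of signs put
$$
\theta(s)=f(\sigma s),\qquad\ip{\xi_k}{g}=\E_s\bigl[s_k\ip{\zeta_k(\sigma s)}{g(s)}\bigr],
$$
where $\sigma s$ is the coordinatewise product. Then $\theta\in B_G$ and $\ip{\xi_k}\theta=\sigma_k\|v_k\|_G$. The functional $\xi_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$, and we extend it to an element of $B_{X^*}$ with the same property. Choosing the signs successively, we achieve $|\epsilon_k|\ge\|v_k\|_G$ for all $k$. This proves \eqref{eq:mc}.

Now let $X$ be a UMD space and $p>2$. In such a space \eqref{eq:mc} follows from cotype $p$ \cite[Section 4.3]{HNVW}, and cotype $p$ is equivalent to Gaussian cotype $p$ \cite[Chapter 12]{DJT}. Since $Y$ has finite codimension, it suffices to bound $\sum\|u_k\|^p$ for all $u_1,\dots,u_n\in Y$ with $\E\|\sum g_ku_k\|\le\frac16$, where the $g_k$ are independent standard Gaussians. We may assume that $\|u_k\|$ decreases.

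Let $U\colon\ell^2_n\to Y$ map the standard basis $(f_k)$ to $(u_k)$. Following Dvoretzky and Rogers, choose an orthonormal basis $(b_k)$ such that $s_k=\|Ub_k\|$ is the norm of $U$ on $\{b_1,\dots,b_{k-1}\}^\perp$. Choose $\xi_k\in B_{X^*}$ with $\ip{\xi_k}{Ub_k}=s_k$. The maximality of $s_k$ forces $\ip{\xi_k}{Ub_j}=0$ for $j>k$. The random parameter $\theta=\sum\sigma_kUb_k$ satisfies
$$
\E\|\theta\|\le\sqrt{\pi/2}\;\E\Bigl\|\sum g_kUb_k\Bigr\|=\sqrt{\pi/2}\;\E\Bigl\|\sum g_ku_k\Bigr\|\le\frac14.
$$
Moreover, $\epsilon_k+\sigma_ks_k$ is predictable, so $|\epsilon_k|\ge s_k$ with probability at least $\frac12$. With probability at least $\frac14$ we therefore have both $|\epsilon_k|\ge s_k$ and $\theta\in B_Y$. Taking expectations, we obtain $\sum s_k^p\le4C$.

Put $u_k=0$ and $s_k=0$ for $k>n$. For $j\ge0$ let $\Pi_j$ be the orthogonal projection onto the span of the $b_k$ with $2^j\le k<2^{j+1}$. Then $\|u_k\|\le\sum_js_{2^j}\|\Pi_jf_k\|_2$. For $2^i\le n$ we have $\sum_{k\le2^i}\|\Pi_jf_k\|_2^2\le2^{\min\{i,j\}}$, and Minkowski's inequality gives $2^{i/2}\|u_{2^i}\|\le\sum_js_{2^j}2^{\min\{i,j\}/2}$. In other words,
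$$
2^{i/p}\|u_{2^i}\|\le\sum_{j\ge0}\kappa_{i-j}\,2^{j/p}s_{2^j},\qquad\text{where }\kappa_l=2^{l/p-l_+/2}.
$$
As $p>2$, the sequence $(\kappa_l)_{l\in\mathbb Z}$ is summable. Young's inequality and Cauchy condensation now yield $\sum\|u_k\|^p\le C\sum s_k^p$, as required.
\end{proof}

We conclude with an example in which the mixed Sobolev space of \cite{FW} is itself the parameter space.

\begin{ex}
Let $2\le p<\infty$ and $2<q\le\infty$, with conjugate exponents $p'$ and $q'$. Let $X=W^{1,p,q}$ carry the norm $\|f\|_p+\|f'\|_q$, and let $\Omega$ consist of the functionals $f\mapsto\alpha f(s)$ with $|\alpha|\le1$ and $s\ge0$. Thus the parameter is an unknown nonlinearity, which enters \eqref{eq:e} through its values at a moving point. We claim that the critical exponent is
$$
p_*=1+\frac{p(q-1)}q.
$$
That is, $e\in L^r$ can be guaranteed for $r>p_*$, and cannot be guaranteed for $1\le r<p_*$.

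For $w>0$ we use the identity
$$
f(s)=\frac1w\int_s^{s+w}f(t)\,\dd t-\int_s^{s+w}\frac{s+w-t}{w}\,f'(t)\,\dd t,
$$
whose case $w=1$ shows that $\Omega\subseteq B_{X^*}$. Let $K_1,\dots,K_n$ be a predictable sequence of functions, each bounded by $1$ and supported in an interval of length $w$. For $1\le\nu\le2$, iterating the inequality $|a+b|^\nu+|a-b|^\nu\le2|a|^\nu+2|b|^\nu$ gives $\E\|\sum\sigma_kK_k\|_\nu\le(nw)^{1/\nu}$. Choose $w$ such that $\lambda=nw$ satisfies $\lambda^{1/p+1/q'}=n$, so that $w^{-1}=\lambda^{1/p-1/q}$. By H\"older's inequality,
$$
R_n\le w^{-1}\lambda^{1/p'}+\lambda^{1/q'}=2\lambda^{1/q'}=2n^{1-1/p_*}.
$$
Conversely, take $n$ tent functions of height $\lambda^{-1/p}/4$ on disjoint intervals of length $2w$. Every signed sum of them lies in $B_X$. Evaluating at the peaks, we get $R_n\ge n^{1-1/p_*}/4$. Since $p_*>2$, the claim follows from Theorem \ref{HARD}.

For Tao's space $W^{1,2,\infty}$ we find $p_*=3$. This space is not reflexive. If all continuous regressors in the dual unit ball are admitted, then by Theorem \ref{MAIN}(a) no law even guarantees $e(t)\to0$.
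\end{ex}

\end{document}
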